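# Gaps at Every Level: Polynomial Rates for Supervised Heterogeneity Analysis with Bounded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** In supervised heterogeneity analysis, each subject has its own regression coefficient and contributes one response. With an intercept and bounded covariates, recovering the coefficient distribution is a limited-angle tomography problem, which is severely ill-posed. We show that a multi-level structure removes the penalty for the missing angles. For measures on a set that is porous on lines, such as a hierarchy of separated groups with geometrically shrinking sizes, any open cone of frequencies controls a full negative Sobolev norm.

For estimation, we fix the number of important variables among the $p$ covariates, and assume that the law of every small set of covariates is bounded below on a cube. Suppose that groups of radius $h$ have probability of order $h^d$, with $d\ne1$ known, and that the errors are at most a small multiple of $r$ in size. Then order $r^{-\max(d,2d-1)}\log(p/r)$ subjects suffice to recover the coefficient support and its dendrogram at resolution $r$, in polynomial time. For bounded covariates, this order is minimax optimal. With known Laplace errors of fixed size, the optimal exponent is $2d+3$. Without the gaps, and for $d>1$, the required sample size is exponential in a power of $1/r$.

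*Key words and phrases:* Limited-angle tomography, Minimax rate, Multi-level analysis, Porosity, Random coefficients.

## 1. Introduction

Supervised heterogeneity analysis divides a population into groups that follow different regression models. Standard tools include finite mixture regression (Khalili and Chen, 2007) and penalized fusion (Ma and Huang, 2017), and both deliver a single grouping. Wang, Zhang and Ma (2025) propose an analysis at several levels, with weaker effects and additional variables entering at the lower ones. They point out that, if the subject-specific coefficients were observed, hierarchical clustering would supply as many levels as desired. They prove the existence of a consistent local maximizer for two levels. This leaves a basic question: how deep into a hierarchy can one see when the coefficients are not observed?

There is a reason for pessimism. A response is a projection of its subject's coefficient in the direction $(1,x^\top)^\top$. When $x$ is bounded, an open set of directions is never observed. In general, the cost of resolving fine structure is then exponential.

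We show that the gaps between groups make up for the missing directions. The gaps may be much narrower than the groups, their positions are unknown, and each group may contain infinitely many further levels. Consider a level with $K$ groups whose effects differ on the scale $\Delta$. Under the conditions in the abstract, with errors below a small multiple of $\Delta$, the sample size needed to resolve this level is of order
$$K\max(1,K\Delta)\log(Kp).\tag{1.1}$$
This holds even when individual subjects cannot be assigned to their groups.

The closest studies concern random coefficient regression (Beran and Hall, 1992). They differ from ours in three respects. First, the polynomial rates of Hoderlein et al. (2010), Holzmann and Meister (2020) and Lim et al. (2025) use designs that reach almost all directions. With an intercept, this calls for heavy-tailed covariates. Second, for covariates of limited range, the problem is known to be severely ill-posed (Davison, 1983; Hohmann and Holzmann, 2016; see also arXiv:2612.32456). Gaillac and Gautier (2022) obtain logarithmic rates under finite smoothness and faster rates for supersmooth densities. Our populations need not have densities at all. Third, we allow many covariates, although only a fixed number of them are important.

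There are also algorithms for mixtures of many regressions (Chen et al., 2020), including a recent one with polynomial cost (Cao et al., 2026). These two allow dense coefficients, but require standard Gaussian covariates and do not give optimal exponents. Here the design is unknown and may be bounded.

## 2. Model

### 2.1 Data and Basic Conditions

We observe $n\ge3$ independent copies of $(x,y)$, where
$$y=\tilde x^\top\beta+\epsilon,\qquad \tilde x=(1,x^\top)^\top\in\mathbb R^{p+1},\qquad\beta\sim G,$$
and $(\beta,\epsilon)$ is independent of $x$. Coordinate $0$ is the intercept. Let $F$ be the support of $G$. We write $|\cdot|$ for the Euclidean norm, $B(z,h)$ for a closed ball, and $\mathbf e_j$ for a coordinate vector. Fix $1\le s\le p$, $d>0$ and $M\ge1$.

**Condition 1.** $F\subset B(0,1)$, and all $\beta\in F$ vanish outside $\{0\}\cup S^*$, for an unknown set $S^*$ of $s$ variables.

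**Condition 2.** For every set $S$ of at most $2s$ variables and every Borel set $U\subset[-1,1]^S$, we have $P(x_S\in U)\ge \mathrm{Leb}(U)/M$.

Some variables in $S^*$ may have no effect. Any other cube can be brought to $[-1,1]^S$ by centering and scaling the covariates.

### 2.2 Multi-level Populations

Let $A\ge1$ and $0<\rho<1$. We call $G$ an *$(A,\rho,d)$-population* of depth $L\le\infty$ if $F$ has successively finer partitions, indexed by levels $0\le\ell\le L$ and starting from $\{F\}$, such that:

- each level-$\ell$ group has diameter at most $A\rho^\ell$;
- distinct level-$\ell$ groups are at distance at least $\rho^\ell/A$;
- each level-$\ell$ group has probability between $\rho^{\ell d}/A$ and $A\rho^{\ell d}$.

If $L<\infty$, the last groups are required to be single points, which gives a finite mixture regression. If each group splits into $b$ equally likely subgroups, then $d=\log b/\log(1/\rho)$.

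Our upper bounds need less than this. Following Cohen (2025), call a closed set $E$ *$(\nu,t_0)$-porous on lines*, or simply $(\nu,t_0)$-porous, if every line segment of length $t\ge t_0$ contains a point at distance at least $\nu t$ from $E$. Let $r=2^{-J}$, with $J\ge1$ an integer, be the target resolution.

**Condition 3.** $F$ is $(1/M,r)$-porous.

**Condition 4.** $h^d/M\le G\{B(\beta,h)\}\le Mh^d$ for all $\beta\in F$ and $r\le h\le1$.

**Condition 4′.** For $r\le h\le t$, the part of $F$ in any ball of radius $t$ can be covered by $M(t/h)^d$ balls of radius $h$.

Condition 4′ is an alternative that places no restriction on the group probabilities.

**Proposition 1.** *The support of an $(A,\rho,d)$-population is $(\rho/(8A^2),0)$-porous. For any $a>0$, Condition 4 holds whenever $r\ge a\rho^L$, with $M$ depending only on $A,\rho,d,a$.*

**Rationale.** Without errors, the data determine the Fourier transform of $G$ along the directions $\tilde x$, which lie in a cone. Mass spread smoothly along a long segment parallel to the intercept axis is nearly invisible in that cone. We prove a converse: the support of anything invisible must follow arbitrarily long segments. Gaps exclude this. Equivalently, a function that detects a subgroup can be imitated using only observable frequencies, provided the imitation may be inaccurate inside the gaps.

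**Remarks.** We estimate $F$ in the Hausdorff distance $d_H$, which controls both nested structures of interest. Suppose $d_H(\hat F,F)\le\delta$. Moving each point of a chain by at most $\delta$ shows that single-linkage merge heights change by at most $2\delta$ (Carlsson and Mémoli, 2010). Also, the sets $S(t)=\{j\ge1:\max_{\beta\in F}|\beta_j|>t\}$ of important variables are nested, and their plug-in estimates satisfy $S(t+\delta)\subset\hat S(t)\subset S(t-\delta)$.

## 3. Statistical Properties

Below, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $s,d,M$ and, where they appear, on $A,\rho,a,\bar x$. They do not depend on $n$, $p$, $r$ or the level. Write $\hat\mu(\xi)=\int e^{-i\xi^\top z}d\mu(z)$ for the Fourier transform of $\mu$, and put
$$D=\max(d,2d-1).$$

**Theorem 1 (Stability).** *Let $\Gamma\subset\mathbb R^q\setminus\{0\}$ be a nonempty open cone, and let $\alpha>q/2$ and $\nu>0$. There is $C=C(q,\Gamma,\alpha,\nu)$ such that every finite signed measure $\mu$ supported on a $(\nu,0)$-porous set satisfies*
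$$\int_{\mathbb R^q}\frac{|\hat\mu(\xi)|^2}{(1+|\xi|)^{2\alpha}}\,d\xi\le C\int_\Gamma\frac{|\hat\mu(\xi)|^2}{(1+|\xi|)^{2\alpha}}\,d\xi .$$

Thus, in this norm, a narrow range of angles is as informative as all angles, up to a constant.

**Theorem 2 (Support and dendrogram).** *Suppose that Conditions 1–4 hold with $s,d,M$ known, and that one of the following holds for suitable $c$ and $C$.*

*(a) (Unknown small errors) $E(|\epsilon|^{d+2}\mid\beta)\le(cr)^{d+2}$ and $n/\log(np)\ge Cr^{-D}$. When $d=1$, the right side is multiplied by $\log(1/r)$.*

*(b) (Errors of fixed size) $\epsilon$ is independent of $\beta$ and is Laplace with known scale $\sigma\in[1/M,M]$, and $n/\log(np)\ge Cr^{-(2d+3)}$.*

*Then the estimator in Section 4 satisfies $d_H(\hat F,F)\le9r$ with probability at least $1-1/n$. For fixed $s,d,M$, its running time is polynomial in $n$ and $p$.*

**Theorem 3 (Distribution).** *Suppose that Conditions 1–3 and 4′ hold with $s,d,M$ known, that $E|\epsilon|\le\sigma$, and that $n/\log(np)\ge r^{-\max(2,2d-1)}$. There is an estimator $\tilde G$ whose Wasserstein error satisfies $W_1(\tilde G,G)\le C(r+\sigma)\log n$ with probability at least $1-1/n$.*

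We make no computational claim for $\tilde G$. The next result gives lower bounds around every multi-level population that has room for one more important variable.

**Theorem 4 (Optimality).** *Suppose that $\max_j|x_j|\le\bar x$ and $p\ge2s$. Let $G_0$ be an $(A,\rho,d)$-population in $B(0,1/2)$ with at most $s-1$ important variables. Take a level $\ell\le L$ with $\Delta=\rho^\ell\le c$. Let $\mathcal G$ consist of the $(3A,\rho,d)$-populations that satisfy Condition 1 and arise from $G_0$ by moving mass a distance at most $\Delta$.*

*(a) Let $\epsilon\sim N(0,\sigma^2)$ be independent of $\beta$, with $\sigma\ge a\Delta$. If $n\le c\Delta^{-D}\log(p/\Delta)$, every estimator satisfies*
$$\sup_{G\in\mathcal G}P\{d_H(\hat F,F)\ge\Delta/(2A)\}\ge1/2.\tag{3.1}$$
*If $n\le c\Delta^{-D}$, every estimator satisfies $\sup_{G\in\mathcal G}EW_1(\tilde G,G)\ge c\Delta$.*

*(b) With the Laplace errors of Theorem 2(b), (3.1) holds if $n\le c\Delta^{-(2d+3)}\log(p/\Delta)$.*

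**Theorem 5 (Cost without gaps).** *Suppose that $1<d<s+1$ and $\max_j|x_j|\le\bar x$. Let $\epsilon$ be any error independent of $\beta$, possibly zero. For every $0<\delta<c$, there are two distributions with the following properties.*

1. *Both satisfy Condition 1, and Condition 4 at all resolutions with a constant depending only on $d$ and $s$.*
2. *Their supports are at Hausdorff distance at least $\delta$.*
3. *If $n\le\exp\{c\delta^{-(d-1)/(2s)}\}$, the two error probabilities of any test between them sum to at least $1/2$.*

The proofs are in the Supplementary Materials below.

Take $r$ to be a small multiple of $\Delta$. Since $K\asymp\Delta^{-d}$, Theorems 2(a) and 4(a) give (1.1) for $d\ne1$. Optimality here refers to the worst case over the permitted errors, which is attained by Gaussian errors of order $\Delta$. With Laplace errors and infinite depth, the minimax resolution is $\{\log(np)/n\}^{1/(2d+3)}$. Theorem 3 is optimal up to logarithms when $d\ge3/2$ and $\sigma\asymp r$. Theorem 5 shows that, for $d>1$, removing Condition 3 alone turns the rates of Theorem 2 into logarithmic ones.

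For comparison, the bound of Wang, Zhang and Ma (2025) tends to zero when $n\gg K^3s\log p$. The power of $K$ in (1.1) is below two, and no initial value is needed. The settings are not nested, however, since they allow $s$ to grow.

## 4. Computation

First fix a set $S$ of variables with $s\le|S|\le2s$, and let $q=|S|+1$ and $I=[-1,1]^S$. Until the last step, $x$ stands for $x_S$ and coefficients lie in $\mathbb R^q$.

**Observable functions.** Let $\Gamma_0=\{(t,\zeta)\in\mathbb R\times\mathbb R^S:\|\zeta\|_\infty<|t|\}$. Call a real Schwartz function $g$ *visible* if $\hat g\in C_c^\infty(\Gamma_0)$. Fourier inversion and the substitution $\xi=t\tilde x$ give
$$g(u)=\int_IT_g(x,\tilde x^\top u)\,dx,\qquad T_g(x,y)=\frac1{(2\pi)^{q}}\int\hat g(t\tilde x)e^{ity}|t|^{q-1}dt.\tag{4.1}$$
The function $T_g$ is real. It and its first two derivatives in $y$ are bounded by a multiple of $\psi(y)=1/(1+y^2)$.

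**A finite table.** Fix a smooth function $0\le\varphi\le1$ that equals one on $B(0,2)$ and vanishes outside $B(0,3)$. For a small constant $\varepsilon_0$, Lemma 2 supplies finitely many pairs $(g_m,H_m)$, where $g_m$ is visible and $H_m$ is a finite union of closed balls. They satisfy
$$|g_m(u)-\varphi(u)|\le\varepsilon_0(1+|u|)^{-d-1}\quad\text{for }u\notin H_m,\tag{4.2}$$
and every $(1/(2M),16M)$-porous set is disjoint from some $H_m$. The table depends only on $q,d,M$.

**Weights.** To handle the unknown design, we use balancing weights in the spirit of Zubizarreta (2015). Let $\eta=\log(np)/n$ and $v(u)=1/(1+|u|)$. Using the covariates alone, find $w_i\in[0,M]$, with $w_i=0$ if $x_i\notin I$, such that
$$\Big|\frac1n\sum_{i=1}^nw_iT(x_i,\tilde x_i^\top u)-\int_IT(x,\tilde x^\top u)\,dx\Big|\le C\{\sqrt{\eta v(u)}+\eta\}.\tag{4.3}$$
This is imposed for $T=\psi$ and every $T=T_{g_m}$, and for all $u$ in a grid of mesh $\eta$ covering $B(0,3n/r)$. It is a linear program. Define
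$$Q(g,z,h)=\frac1n\sum_{i=1}^nw_iT_g\Big(x_i,\frac{y_i-\tilde x_i^\top z}{h}\Big).$$
With Laplace errors, replace $T_g$ in this last formula by $T_g-(\sigma/h)^2\partial_y^2T_g$.

**Algorithm 1 (Descent through the gaps).**

1. Set $F_0=\{0\}$.
2. For $j=1,\dots,J$, let $h=2^{-j}$ and take an $h$-net of $B(0,1)$ with $O(h^{-q})$ points. For each $z$ in the net:
   - choose $m$ such that $z+hH_m$ is disjoint from $F_{j-1}+B(0,2h)$;
   - put $z$ in $F_j$ if $Q(g_m,z,h)\ge h^d/(2M)$.
3. Return $\hat F_S=F_J$. If a step is infeasible or some $F_j$ is empty, return $\{0\}$.

Finally, we select variables by pairwise comparison, as in Goldenshluger and Lepski (2011). Let $\hat F=\hat F_{\hat S}$, where
$$\hat S\in\arg\min_{|S|=s}\ \max_{|S'|=s}d_H(\hat F_S,\hat F_{S\cup S'}).\tag{4.4}$$

There are $O(p^{2s})$ runs. Under Theorem 2, $r\ge n^{-1/d}$, so all nets and linear programs have size polynomial in $n$. Their coefficients can be rounded to precision $\eta$. We count an evaluation of one of the fixed functions in the table as one operation.

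## 5. Extension: Grouping Individual Subjects

Algorithm 1 never assigns a subject to a group. Whether that can be done depends on the position of $d$ relative to one, as the projection theorems of Marstrand (1954) and Kaufman (1968) suggest.

**Theorem 6.** *Suppose that Condition 1 holds, that $\max_j|x_j|\le\bar x$, and that $x_{S^*}$ has a density bounded by $M$.*

*(a) Let $d<1$, and assume the conditions of Theorem 2(a). Let $\hat\beta_i$ minimize $|y_i-\tilde x_i^\top z|$ over $z\in\hat F$. Then, for $t\ge18r$,*
$$P(|\hat\beta_i-\beta_i|>t)\le1/n+C(r/t)^{1-d}.$$

*(b) Let $G$ be an $(A,\rho,d)$-population of infinite depth with $d>1$. Even if $G$ is known and $\epsilon=0$, no rule identifies a subject's level-$\ell$ group with probability above $C\rho^{\ell(d-1)/2}$.*

## 6. Discussion

A multi-level structure changes what can be estimated. With bounded covariates, it reduces the cost of resolution from exponential to polynomial. When $d>1$, the population dendrogram remains estimable at fine levels even though the memberships at those levels do not.

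Several limitations remain. The number $s$ is fixed, and $d$ and $M$ are treated as known. The table in Section 4 comes from a compactness argument, so its size and the constants are not explicit, and we report no numerical results. Theorem 2 does not cover resolutions below the scale of Gaussian errors. At $d=1$, Theorems 2(a) and 4(a) differ by a logarithmic factor.

## Supplementary Materials

### S1. Proof of Proposition 1

Take a segment of length $t$. If $t\ge4A$, one endpoint is at distance at least $3t/8$ from $F$, because $\operatorname{diam}F\le A$.

Otherwise, let $j$ be the least integer with $A\rho^j\le t/4$. The groups at level $\min(j,L)$ have diameter at most $t/4$ and mutual distances at least $\delta=\rho t/(4A^2)$. Their open $\delta/2$-neighborhoods are disjoint. If these covered the segment, a single one would cover it, by connectedness. This would give $t\le t/4+\delta<t$. Porosity follows.

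Next, $B(\beta,h)$ contains the group of $\beta$ at level $\min(j,L)$, where now $j\ge0$ is least with $A\rho^j\le h$. This group has mass $\gtrsim h^d$. The same ball meets only one group at the largest level $j'\le L$ with $\rho^{j'}/A>h$; take $j'=0$ if there is none. Since $h\ge a\rho^L$, we have $\rho^{j'}\lesssim h$, so that group has mass $\lesssim h^d$. ∎

### S2. Two lemmas on porous sets

We use two results from Hörmander (1990) on the analytic wave front set $WF_A$.

- **Lemma 8.4.17.** If $U$ is a tempered distribution, the directions in $WF_A(U)$ lie in the limit cone of $\operatorname{supp}\hat U$ at infinity.
- **Theorem 8.5.6.** Let $f$ be real-valued and real analytic on an open set $X$. If $f$ attains its maximum over $X\cap\operatorname{supp}U$ at $z$, and $\nabla f(z)\ne0$, then $(z,\pm\nabla f(z))\in WF_A(U)$.

The use of the second result for Radon transforms goes back to Boman and Quinto (1987). In this section, $\Gamma=-\Gamma\subset\mathbb R^q\setminus\{0\}$ is a nonempty open cone.

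**Lemma 1.** *If a tempered distribution $U$ is supported on a $(\nu,t_0)$-porous set and $\hat U$ vanishes on $\Gamma$, then $U=0$.*

*Proof.* Suppose that $E=\operatorname{supp}U$ is nonempty. By the two cited results, a real polynomial cannot have a local maximum on $E$ at a point where its gradient lies in $\Gamma$.

Choose a unit vector $\xi_0$ and $\theta>0$ with $B(\xi_0,\theta)\subset\Gamma$. For $z_0\in E$, consider
$$f(z)=\xi_0^\top(z-z_0)-\theta|z-z_0|^2/2 .$$
Its gradient lies in $\Gamma$ throughout $B(z_0,1)$. Hence its maximum over $E\cap B(z_0,1)$ is attained at some $z_1$ with $|z_1-z_0|=1$. Since $f(z_1)\ge f(z_0)=0$, we have $\xi_0^\top(z_1-z_0)\ge\theta/2$. Iterating gives points $z_i\in E$ with
$$|z_{i+1}-z_i|=1,\qquad|z_{i+N}-z_i|\ge\theta N/2 .$$

We now find long, nearly straight pieces of this sequence. Put $a_N=\sup_i|z_{i+N}-z_i|$. By subadditivity, $a_N/N\to\gamma:=\inf_Na_N/N\ge\theta/2$. In particular, $a_l\le\gamma l+o(N)$ uniformly in $0\le l\le N$.

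Choose $i$ with $|z_{i+N}-z_i|\ge\gamma N-1$. For $\lambda=l/N$,
$$\begin{aligned}
&|z_{i+l}-(1-\lambda)z_i-\lambda z_{i+N}|^2\\
&\quad=(1-\lambda)|z_{i+l}-z_i|^2+\lambda|z_{i+N}-z_{i+l}|^2-\lambda(1-\lambda)|z_{i+N}-z_i|^2\\
&\quad\le\gamma^2N^2\{(1-\lambda)\lambda^2+\lambda(1-\lambda)^2-\lambda(1-\lambda)\}+o(N^2)=o(N^2).
\end{aligned}$$
So the segment from $z_i$ to $z_{i+N}$ has length at least $\gamma N-1$ and lies within $o(N)$ of $E$. For large $N$, this contradicts porosity. ∎

**Lemma 2.** *Let $\phi$ be a real Schwartz function, $\|\cdot\|_*$ a continuous seminorm on Schwartz space, and $\varepsilon,\nu,t_0>0$. There are finitely many decompositions $\phi=g_m+e_m+b_m$ into real Schwartz functions, and finite unions of closed balls $H_m$, such that*
$$\hat g_m\in C_c^\infty(\Gamma),\qquad\|e_m\|_*\le\varepsilon,\qquad\operatorname{supp}b_m\subset H_m,$$
*and every $(\nu,t_0)$-porous set is disjoint from some $H_m$.*

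*Proof.* Fix a $(\nu,t_0)$-porous set $E$. Consider the sums $g+b$ of real functions with $\hat g\in C_c^\infty(\Gamma)$ and $b\in C_c^\infty(\mathbb R^q\setminus E)$. A tempered distribution that annihilates all such sums is supported on $E$, and its Fourier transform vanishes on $\Gamma$. It is zero by Lemma 1. By the Hahn–Banach theorem, the sums are dense in real Schwartz space. This gives one decomposition, with $\operatorname{supp}b$ inside a finite union $H$ of closed balls disjoint from $E$.

The closed subsets of $\mathbb R^q$, including the empty set, form a compact space under locally uniform convergence of their $[0,\infty]$-valued distance functions. The $(\nu,t_0)$-porous sets form a closed subfamily, because the maximum of the distance function over a given segment passes to the limit. For compact $H$, the family of sets disjoint from $H$ is open. A finite subcover completes the proof. ∎

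### S3. Proof of Theorem 1

Since $|\hat\mu|$ is even, we may assume $\Gamma=-\Gamma$. Fix an even real Schwartz function $\Phi$ with $\hat\Phi=1$ on $B(0,2)$. For a Schwartz function $f$ and $j\ge0$, write
$$[f]_j(z)=2^{jq}\int f\{2^j(\beta-z)\}\,d\mu(\beta).$$

Let $e=\sum_{l\ge0}e^{(l)}$ be a smooth Littlewood–Paley decomposition, with the spectrum of $e^{(l)}$ in $B(0,2^{l+1})$. The seminorm
$$\|e\|_*=\sup_{l,u}2^{l(\alpha+1)}(1+|u|)^{q+1}|e^{(l)}(u)|$$
is continuous on Schwartz space. Convolution with $2^{lq}\Phi(2^l\cdot)$ leaves $e^{(l)}$ unchanged, so
$$[e]_j(z)=\sum_{l\ge0}\int e^{(l)}(u)\,[\Phi]_{j+l}(z+2^{-j}u)\,du.$$

Apply Lemma 2 to $\Phi$ with this seminorm, and let $E=\operatorname{supp}\mu$. For each $j$ and $z$, the porous set $2^j(E-z)$ misses some $H_m$. For that $m$, we have $[\Phi]_j(z)=[g_m]_j(z)+[e_m]_j(z)$. Moreover, for $R$ large, $\Phi$ is within $\varepsilon$ in $\|\cdot\|_*$ of a smooth function supported in $B(0,R)$. So no $g_m$ is needed when $z$ lies outside $E_j:=E+B(0,R2^{-j})$. Therefore
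$$|[\Phi]_j(z)|\le1_{E_j}(z)\sum_m|[g_m]_j(z)|+\varepsilon\sum_{l\ge0}2^{-l(\alpha+1)}\int\frac{|[\Phi]_{j+l}(z+2^{-j}u)|}{(1+|u|)^{q+1}}\,du.$$

For $t\in\{1,2\}$, set
$$a_j=2^{-j\alpha}\|[\Phi]_j\|_{L^t},\qquad a_j'=2^{-j\alpha}\sum_m\|[g_m]_j\|_{L^t(E_j)}.$$
Minkowski's inequality gives $a_j\le a_j'+C_q\varepsilon\sum_l2^{-l}a_{j+l}$, where $C_q$ depends only on $q$. Choose $\varepsilon=1/(4C_q)$. Then, whenever the left side is finite,
$$\|(a_j)\|_{\ell^t}\le2\|(a_j')\|_{\ell^t}.\tag{S1}$$

Take $t=2$. The left side is finite, because $\|[\Phi]_j\|_{L^2}=O(2^{jq/2})$ and $\alpha>q/2$. Since $\hat\Phi=1$ on $B(0,2)$, and each $\hat g_m$ has compact support in $\Gamma$,
$$\sum_j4^{-j\alpha}|\hat\Phi(2^{-j}\xi)|^2\gtrsim(1+|\xi|)^{-2\alpha},\qquad\sum_j4^{-j\alpha}|\hat g_m(2^{-j}\xi)|^2\lesssim1_\Gamma(\xi)(1+|\xi|)^{-2\alpha}.$$
Plancherel's identity turns (S1) into the assertion. ∎

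### S4. Concentration

Let $G^\epsilon$ be the law of $\beta+\epsilon\mathbf e_0$, and put $V(z,h)=\int v\{(\beta-z)/h\}\,dG^\epsilon(\beta)$.

**Lemma 3.** *For each $q$, fix a finite family of visible functions, and use it in (4.3). Assume Conditions 1 and 2, $E|\epsilon|\le1$, $\eta\le1$ and $r\ge n^{-1/d}$. With probability at least $1-1/n$, the following holds for all $S\supset S^*$ with $|S|\le2s$. The program (4.3) is feasible, and*
$$\Big|Q(g,z,h)-\int g\Big(\frac{\beta-z}h\Big)dG^\epsilon(\beta)\Big|\lesssim\sqrt{\eta V(z,h)}+\eta$$
*for all $g$ in the family, all dyadic $h\in[r,1]$ and all $|z|\le n$. The constants may depend on the family.*

*For the Laplace errors and modified statistic of Theorem 2(b), the assumption on $E|\epsilon|$ is not needed. The conclusion then holds with $G$ in place of $G^\epsilon$ and with right side $\sqrt{\eta h^{-3}}+\eta h^{-2}$.*

*Proof.* First,
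$$\int_I\psi(\tilde x^\top u)\,dx\lesssim v(u).\tag{S2}$$
Indeed, if $|u_0|\ge2\sum_{j\in S}|u_j|$, then $|\tilde x^\top u|\gtrsim|u|$ on $I$. Otherwise $|u_j|\gtrsim|u|$ for some $j\in S$, and we integrate over $x_j$ first.

Let $w$ be the Radon–Nikodym derivative of Lebesgue measure on $I$ with respect to the law of $x_S$. Condition 2 gives $w\le M$. With $w_i=w(x_i)$, the summands in (4.3) are bounded and have the required mean. Their variance is $\lesssim v(u)$, by (S2). There are at most $(np)^C$ constraints over all $S$, so Bernstein's inequality gives feasibility with probability at least $1-1/(2n)$.

Now condition on the covariates, and hence on the chosen weights. By Lipschitz continuity, (4.3) extends to all $u\in B(0,3n/r)$ with a larger constant. Put $u_i=(\beta_i+\epsilon_i\mathbf e_0-z)/h$. Then
$$Q(g,z,h)=n^{-1}\sum_iw_iT_g(x_i,\tilde x_i^\top u_i).$$
The $u_i$ are independent and identically distributed. Each lies outside $B(0,3n/r)$ with probability at most $P(|\epsilon|>n)\le1/n\le\eta$.

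Integrate (4.3) against the law of $u_i$, and use (4.1) and Jensen's inequality. This bounds the conditional bias by $C(\sqrt{\eta V}+\eta)$. Since $w_i^2T_g^2\lesssim w_i\psi$, the constraint for $\psi$ and (S2) bound the conditional variance by $C(V+\eta)/n$. Apply Bernstein's inequality on a grid of values of $z$ with mesh $r\eta$. Lipschitz continuity extends the bound to all $z$.

For Laplace errors, $E\{f(y+\epsilon/h)-(\sigma/h)^2f''(y+\epsilon/h)\}=f(y)$ for Schwartz $f$. So the bias calculation applies with $G$, and gives $O(\sqrt\eta)$. The summands are bounded by $Ch^{-2}\psi\{(y_i-\tilde x_i^\top z)/h\}$. The conditional density of $y_i$ is bounded, so their second moments are $O(h^{-3})$. The same argument, with mesh $r^3\eta$, finishes the proof. ∎

### S5. Proof of Theorem 2

Work on the event of Lemma 3, and fix $S\supset S^*$. Condition 4 implies $G\{B(z,t)\}\le M(2t)^d$ for all $z$ and all $t\ge r$. Summing over dyadic shells gives, for $r\le h\le1$,
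$$\int\Big(1+\frac{|\beta-z|}h\Big)^{-d-1}dG\le C_1h^d,\qquad\int v\Big(\frac{\beta-z}h\Big)dG\lesssim h^{\min(d,1)}.\tag{S3}$$
The second bound has an extra factor $\log(e/h)$ when $d=1$. The constant $C_1$ depends only on $d$ and $M$. Set $\varepsilon_0=1/(8MC_1)$, which fixes the table.

We claim that, for every $g$ in the table and every $z$ and $h$ used by the algorithm,
$$\Big|Q(g,z,h)-\int g\Big(\frac{\beta-z}h\Big)dG\Big|\le\frac{h^d}{4M}.\tag{S4}$$
In case (b), this follows from Lemma 3 and $\eta\le h^{2d+3}/C$. In case (a), use
$$|g(u+t\mathbf e_0)-g(u)|\lesssim|t|(1+|t|)^{d+1}(1+|u|)^{-d-1}$$
with $t=\epsilon/h$. By the moment assumption and (S3), replacing $G^\epsilon$ by $G$ changes the integral by at most $h^d/(8M)$ when $c$ is small. Also $v(u+t\mathbf e_0)\le(1+|t|)v(u)$, so $V(z,h)$ obeys the second bound in (S3). Since $2d-\min(d,1)=D$, the sample size condition makes the bound in Lemma 3 at most $h^d/(8M)$. This proves (S4).

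We show by induction that
$$F\subset F_j+B(0,2^{-j}),\qquad F_j\subset F+B(0,3\cdot2^{-j}).\tag{S5}$$
This holds for $j=0$. Assume it for $j-1$, and let $h=2^{-j}$. The set $N=F_{j-1}+B(0,2h)$ contains $F$ and lies within $8h$ of $F$. By Condition 3, a segment of length $t\ge16M$ contains a point at distance at least $t/M-8\ge t/(2M)$ from $(N-z)/h$. Thus the algorithm finds an index $m$ for every $z$.

For that index, (4.2) holds on $(F-z)/h$. With (S3) and (S4), this gives
$$\Big|Q(g_m,z,h)-\int\varphi\Big(\frac{\beta-z}h\Big)dG\Big|\le\frac{3h^d}{8M}.$$
If $\operatorname{dist}(z,F)\le h$, the integral is at least $h^d/M$, and $z$ is kept. If $\operatorname{dist}(z,F)>3h$, the integral is zero, and $z$ is discarded. This proves (S5).

Hence $d_H(\hat F_S,F)\le3r$ whenever $S\supset S^*$. The criterion in (4.4) is therefore at most $6r$ at $S^*$, and so also at $\hat S$. Taking $S'=S^*$ gives $d_H(\hat F,F)\le6r+3r$. The running time was established in Section 4. ∎

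### S6. Proof of Theorem 3

We may assume that $\sigma\le1$ and that $n$ exceeds a constant, since otherwise the bound is trivial. Fix $S\supset S^*$. Call a closed subset of the unit ball of $\mathbb R^q$ *admissible* if it satisfies Conditions 3 and 4′ in $\mathbb R^q$.

The union of two admissible sets is $(1/(2M^2),2Mr)$-porous. To see this, take a segment of length $t\ge2Mr$. It has a subsegment of length $t/(2M)$ at distance at least $t/(2M)$ from the first set. Apply the porosity of the second set to that subsegment.

Let $\mu$ be the difference of two probability measures with admissible supports. Run the argument of S3 with $\Gamma=\Gamma_0$ and $t=\alpha=1$, using Lemma 2 with $\nu=1/(2M^2)$ and $t_0=2M$. The recursion there holds for $j\le J$. For $j>J$, we have $a_j\lesssim2^{-j}$ and put $a_j'=a_j$.

A 1-Lipschitz function bounded by one has Littlewood–Paley pieces of supremum norm $O(2^{-j})$. Its integral against $\mu$ is therefore $\lesssim\sum_ja_j$. By duality and (S1), the Wasserstein distance between the two measures is at most a multiple of
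$$r+\sum_{j\le J}2^{-j}\sum_m\|[g_m]_j\|_{L^1(E_j)}.\tag{S6}$$

Compute $Q$ with this family $(g_m)$. For a probability measure $G'$, define
$$\mathcal D(G')=\sup_{E}\sum_{j\le J}2^{j(q-1)}\sum_m\int_{E_j}\Big|Q(g_m,z,2^{-j})-\int g_m\{2^j(\beta-z)\}\,dG'\Big|\,dz,$$
where the supremum is over admissible $E$. Let $\tilde G_S$ minimize $\mathcal D$, to within $r$, among measures with admissible support. By (S6) and the triangle inequality,
$$W_1(\tilde G_S,G)\lesssim r+\mathcal D(G).$$

It remains to bound the $j$th term of $\mathcal D(G)$. Replacing $G$ by $G^\epsilon$ costs at most $\sigma\sum_m\|\nabla g_m\|_{L^1}$. For any admissible $E$, Condition 4′ and summation over dyadic shells give
$$2^{jq}\,\mathrm{Leb}(E_j)\lesssim2^{jd},\qquad2^{jq}\int_{E_j}V(z,2^{-j})\,dz\lesssim\sum_{l=0}^j2^{l(d-1)}.$$
The product of these two bounds is $\lesssim2^{jD'}$, where $D'=\max(2,2d-1)$. By Lemma 3 and the Cauchy–Schwarz inequality, the remaining contribution is at most a multiple of
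$$2^{-j}\{\sqrt{\eta2^{jD'}}+\eta2^{jd}\}\le2r,$$
because $\eta\le r^{D'}$ and $D'\ge\max(2,d)$.

There are $J+1\lesssim\log n$ terms, so $W_1(\tilde G_S,G)\lesssim(r+\sigma)\log n$. Selecting $S$ by (4.4), with $W_1$ in place of $d_H$, loses a factor of at most three. ∎

### S7. Proof of Theorem 4

Let the level-$\ell$ groups of $G_0$ have probabilities $\pi_k\asymp\Delta^d$, for $k\le K\asymp\Delta^{-d}$. Given $x$, let $f_k$ be the density of $y$ in group $k$, and let $f=\sum_k\pi_kf_k$. Note that $|\tilde x^\top\beta|\le C$.

**(a)** For a group $k$ and an unused variable $j$, obtain $G_{kj}$ by translating group $k$ by $\Delta\mathbf e_j$. This decreases no distance, and increases the diameters of higher-level groups by at most $\Delta$. So $G_{kj}\in\mathcal G$.

A translated point of $G_{kj}$ is at distance at least $\Delta/A$ from the support of every other $G_{k'j'}$. Thus an estimator with error below $\Delta/(2A)$ identifies $(k,j)$ among at least $Kp/2$ possibilities.

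Put $\tau=\Delta x_j$, so that $|\tau|/\sigma\le\bar x/a$. The $N(0,\sigma^2)$ density $\phi_\sigma$ satisfies $\phi_\sigma(y-\tau)^2=e^{\tau^2/\sigma^2}\phi_\sigma(y)\phi_\sigma(y-2\tau)$. By the Cauchy–Schwarz inequality,
$$f_k(y-\tau)^2\lesssim f_k(y)f_k(y-2\tau).$$
Therefore the conditional $\chi^2$ divergences from the model $G_0$ satisfy
$$\sum_k\int\frac{\pi_k^2\{f_k(y-\tau)-f_k(y)\}^2}{f(y)}\,dy\lesssim\Delta^d\int\max_kf_k(y)\,dy\lesssim\Delta^d\min(K,\Delta^{-1}).\tag{S7}$$
The last step uses $\int\sup_{|t|\le C}\phi_\sigma(y-t)\,dy\lesssim1+1/\sigma$.

Dividing by $K$, the average Kullback–Leibler divergence per subject is $\lesssim\Delta^D$. For small $\Delta$, we have $Kp/2\ge16$ and $\log(Kp/2)\gtrsim\log(p/\Delta)$. Fano's inequality gives (3.1).

For the Wasserstein bound, fix one unused variable $j$. For $\omega\in\{0,1\}^K$, obtain $G_\omega\in\mathcal G$ by translating each group $k$ by $\omega_k\Delta\mathbf e_j$. The separation above gives
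$$W_1(G_\omega,G_{\omega'})\gtrsim\Delta K^{-1}\sum_k|\omega_k-\omega'_k|.$$
The bound (S7) holds with any $G_\omega$ as the base and with translations of either sign. Indeed, one can treat the two signs separately. So the average divergence between neighbors in the cube is $\lesssim\Delta^D$. Assouad's lemma and Pinsker's inequality give the assertion.

**(b)** Now obtain $G_{kj}$ by replacing group $k$ with two copies of half its mass, translated by $\pm\Delta\mathbf e_j$. Again $G_{kj}\in\mathcal G$, and the supports are $\Delta/A$ apart.

Let $\lambda_\sigma$ be the Laplace density, and put
$$\delta_\tau(y)=\{\lambda_\sigma(y-\tau)+\lambda_\sigma(y+\tau)\}/2-\lambda_\sigma(y).$$
For $|y|\ge|\tau|$, this equals $\lambda_\sigma(y)\{\cosh(\tau/\sigma)-1\}$. For $|y|<|\tau|$, it is $O(|\tau|)$. Hence $\int\delta_\tau(y)^2e^{|y|/\sigma}dy\lesssim\Delta^3$.

Since $f(y)\gtrsim e^{-|y|/\sigma}$ and $|\tilde x^\top\beta|\le C$, Jensen's inequality bounds each $\chi^2$ divergence by $C\pi_k^2\Delta^3\lesssim\Delta^{2d+3}$. Fano's inequality finishes the proof. ∎

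### S8. Proof of Theorem 5

We use a counting argument of the kind that Mandache (2001) applied to exponential instability.

Choose $\lambda<1/2$ with $\log2/\log(1/\lambda)=d_1:=(d-1)/s$. Let $\mu$ be the natural probability measure on the Cantor set in $[0,1]$ with ratio $\lambda$. Generation $m+1$ consists of $2^m$ pairs of sibling intervals. For $\omega\in\{0,1\}^{2^m}$, obtain $\mu_\omega$ by keeping one interval of each pair and doubling its mass. Uniformly in $m$ and $\omega$, these measures give mass of order $h^{d_1}$ to balls of radius $h\le1$ centered on their supports. Distinct supports are at Hausdorff distance at least $(1-2\lambda)\lambda^m$.

Let $\Lambda_N$ be the law of the sum of one uniform variable on $[-2,2]$ and $N$ uniform variables on $[-1/N,1/N]$, all independent. Its density is supported on $[-3,3]$, is at most $1/4$, and equals $1/4$ on $[-1,1]$. Also $|\hat\Lambda_N(t)|\le(N/|t|)^N$. Let $\Lambda'$ be uniform on $[-3,-1]\cup[1,3]$. On the intercept and the first $s$ slopes, define
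$$G_\omega=\tfrac12(\Lambda_N\otimes\mu_\omega+\Lambda'\otimes\mu)\otimes\mu^{\otimes(s-1)}.$$

Balls of radius $h\le1$ centered on the support have mass of order $h^{1+sd_1}=h^d$. For the lower bound, use the first term when the intercept lies in $[-1,1]$, and the second otherwise. Points with intercept zero show that distinct supports remain $(1-2\lambda)\lambda^m$ apart. A fixed rescaling puts the supports in the unit ball, and does not change the total variation distance between the error-free models.

Put $\Omega=e\max(1,\bar x)N$ and $N'=\lceil e^2\Omega\rceil$. Partition the possible values of the first $N'$ moments of $\mu_\omega$ into boxes of side $e^{-\Omega-N}$. There are at most $\exp(CN^2)$ boxes, while there are $2^{2^m}$ choices of $\omega$. With $N=\lfloor c2^{m/2}\rfloor$, two distinct indices $\omega,\omega'$ share a box. By Taylor's formula, for $|t|\le\Omega$,
$$|\hat\mu_\omega(t)-\hat\mu_{\omega'}(t)|\le e^{-N}+2\Omega^{N'}/N'!\le3e^{-N}.$$

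Given $x$, let $f$ be the convolution of $\Lambda_N$ with the image of $\mu_\omega-\mu_{\omega'}$ under multiplication by $x_1$. Then $|\hat f(t)|\le3e^{-N}$ for $|t|\le eN$, and $|\hat f(t)|\le2(N/|t|)^N$ otherwise. Since $f$ is supported in a fixed bounded interval,
$$\|f\|_{L^1}\lesssim\|\hat f\|_{L^2}\lesssim\sqrt Ne^{-N}.$$
The two conditional laws of $y$ differ by $f/2$ convolved with a probability measure, and adding the error can only reduce their distance. So the total variation distance for $n$ subjects is at most $Cn\sqrt Ne^{-N}$.

Finally, take the largest $m$ for which the rescaled separation is at least $\delta$. Then $N\asymp\delta^{-d_1/2}$, and the result follows. ∎

### S9. Proof of Theorem 6

The case distinction used for (S2) shows that, for any nonzero $b$ supported on $\{0\}\cup S^*$,
$$P(|\tilde x^\top b|\le u)\lesssim u/|b|.\tag{S8}$$

**(a)** Suppose that $d_H(\hat F,F)\le9r$ and $|\hat\beta_i-\beta_i|>t$. Some point of $\hat F$ has residual at most $Cr+|\epsilon_i|$, so $\hat\beta_i$ does too. Hence there is $\beta'\in F$ with
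$$|\beta'-\beta_i|\ge t/2,\qquad|\tilde x_i^\top(\beta'-\beta_i)|\le u:=Cr+2|\epsilon_i|,$$
where we take $C\ge2$. The existence of such a $\beta'$ is an event that does not involve $\hat F$.

Condition on $(\beta_i,\epsilon_i)$, and suppose $u\le t/2$. For $R\ge t/2$, Condition 4 and a packing argument give a $u$-net of $\{\beta'\in F:R\le|\beta'-\beta_i|<2R\}$ with $O\{(R/u)^d\}$ points. By (S8), this shell contributes probability $O\{(u/R)^{1-d}\}$. Summing over $R=2^lt/2$, $l\ge0$, gives $O\{(u/t)^{1-d}\}$. This bound is trivial if $u>t/2$. Finally, $Eu^{1-d}\lesssim r^{1-d}$.

**(b)** Let $\Delta=\rho^\ell$, and let $G_k$ be the conditional distribution in level-$\ell$ group $k$. By Proposition 1, $G_k\{B(\beta,h)\}\lesssim(h/\Delta)^d$ for all $h>0$. As $d>1$,
$$\iint|\beta-\beta'|^{-1}dG_k(\beta)\,dG_k(\beta')\lesssim1/\Delta.$$

Given $x$, convolve the law of $\tilde x^\top\beta$ under $G_k$ with the uniform density on $[0,u]$. The squared $L^2$ norm of the result is at most $u^{-1}(G_k\otimes G_k)\{|\tilde x^\top(\beta-\beta')|\le u\}$. By (S8), its expectation over $x$ is $\lesssim1/\Delta$.

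Let $u\to0$, and use Plancherel's identity and Fatou's lemma. For almost every $x$, the law has a density $f_k$, and $E\|f_k\|_{L^2}^2\lesssim1/\Delta$. Since $y$ lies in a bounded interval, the Bayes probability of a correct assignment is
$$E\int\max_k\pi_kf_k(y)\,dy\lesssim\Big(\sum_k\pi_k^2E\|f_k\|_{L^2}^2\Big)^{1/2}\lesssim\Delta^{(d-1)/2}.\qquad∎$$

## References

Beran, R. and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics 20*, 1970–1984.

Boman, J. and E. T. Quinto (1987). Support theorems for real-analytic Radon transforms. *Duke Mathematical Journal 55*, 943–948.

Cao, Y., H. Qi, and H. Wang (2026). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

Carlsson, G. and F. Mémoli (2010). Characterization, stability and convergence of hierarchical clustering methods. *Journal of Machine Learning Research 11*, 1425–1470.

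Chen, S., J. Li, and Z. Song (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC 2020*. arXiv:1912.07629.

Cohen, A. (2025). Fractal uncertainty in higher dimensions. *Annals of Mathematics 202*.

Davison, M. E. (1983). The ill-conditioned nature of the limited angle tomography problem. *SIAM Journal on Applied Mathematics 43*, 428–448.

Gaillac, C. and E. Gautier (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli 28*, 504–524.

Goldenshluger, A. and O. Lepski (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics 39*, 1608–1632.

Hoderlein, S., J. Klemelä, and E. Mammen (2010). Analyzing the random coefficient model nonparametrically. *Econometric Theory 26*, 804–837.

Hohmann, D. and H. Holzmann (2016). Weighted angle Radon transform: convergence rates and efficient estimation. *Statistica Sinica 26*, 157–175.

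Holzmann, H. and A. Meister (2020). Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli 26*, 2790–2814.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I* (2nd ed.). Springer.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika 15*, 153–155.

Khalili, A. and J. Chen (2007). Variable selection in finite mixture of regression models. *Journal of the American Statistical Association 102*, 1025–1038.

Lim, K., T. Ye, and F. Han (2025). A sliced Wasserstein and diffusion approach to random coefficient models. arXiv:2502.04654.

Ma, S. and J. Huang (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association 112*, 410–423.

Mandache, N. (2001). Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems 17*, 1435–1444.

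Marstrand, J. M. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. *Proceedings of the London Mathematical Society (3) 4*, 257–302.

*Sharp stability for restricted Cramér–Wold projections* (2026). arXiv:2612.32456.

Wang, R., S. Zhang, and S. Ma (2025). Effects-nested multi-level supervised heterogeneity analysis. *Statistica Sinica*, accepted. doi:10.5705/ss.202025.0147.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association 110*, 910–922.
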